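\documentclass[10pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\Var}{\mathrm{Var}}

\title{A short proof of a lower bound for hypergeometric tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $H$ be the number of black marbles among $k$ marbles drawn without replacement from an urn with $n$ marbles, $i\ge 1$ of which are black. Ai and Pelekis proved that
\[
\Prb(H\ge \Exp(H))\ge k/n\,,\quad\text{when } n\ge 8k\,.
\]
We give a short, self-contained proof. It rests on the observation that the hazard rates of $H$, summed up to the mean, total at most one. Only the trivial case $\Exp(H)\le 1$ is treated separately. A few more lines recover the known bound $\Prb(H\ge\Exp(H))\ge 1/4$, when $\Exp(H)\ge 1$ and $\frac{(n-i)(n-k)}{n}>1$, and with it the bound $k/n$ for $n\ge 4k$.
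\end{abstract}

\section{Introduction, related work and main results}

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. For $i,k\in[n]$, the notation $H\sim\Hyp(n,i,k)$ means that $H$ is the number of black marbles in a uniformly random set of $k$ marbles, taken from an urn with $i$ black and $n-i$ white ones. Thus $\Exp(H)=ik/n$ and
\[
\Prb(H=j)=\frac{\binom{i}{j}\binom{n-i}{k-j}}{\binom{n}{k}}\,,\quad\text{for }\ \max\{0,i+k-n\}\le j\le\min\{i,k\}\,.
\]

How unlikely can it be that $H$ reaches its mean? With a single black marble the probability is $k/n$. The main theorem of Ai and Pelekis~\cite{AP} says that no other number of black marbles gives less, provided that $n\ge 8k$. Their proof uses Ehm's binomial approximation~\cite{Ehm} and the Greenberg--Mohri bound for binomial tails~\cite{GM} when the variance is large. It covers the remaining parameters by several separate computations.

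The question is the two-valued case of the Manickam--Mikl\'os--Singhi conjecture. According to that conjecture, if $n\ge 4k$ real numbers have sum zero, then a random $k$ of them have a non-negative sum with probability at least $k/n$. Indeed, if black marbles weigh $n-i$ and white ones weigh $-i$, then the sample weighs $nH-ik$. Proofs of the conjecture have recently appeared in~\cite{FC,IKT,Counting}, and Liu~\cite{Liu} has extended the range to $3n>10k$. These works deal with arbitrary weights and are much longer than what two weights require.

The closest earlier work, and the simplest proof known to us, is due to Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP}. They show that if an integer-valued random variable $X$ has non-decreasing hazard rates, and an integer $m\le\Exp(X)$ satisfies $\Prb(X=m+1)\ge\frac12\Prb(X=m)>0$, then $\Prb(X>m)\ge 1/4$. Their argument bounds the tails by geometric sequences and has two branches. One ends in a quadratic inequality. The other truncates $X$ at a suitably chosen level and minimizes a function of one variable. To apply this to $H$, they separate the cases where $\frac{ik}{n}$ or $\frac{(n-i)(n-k)}{n}$ is below one, and use an integrality argument to obtain the ratio $\frac12$.

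In this note we give a simpler proof of the theorem of Ai and Pelekis.

\begin{theorem}[Ai, Pelekis~\cite{AP}]\label{main}
If $n,k$ are positive integers with $n\ge 8k$, and $H\sim\Hyp(n,i,k)$ for some $i\in[n]$, then
\[
\Prb(H\ge\Exp(H))\,\ge\,\frac kn\,.
\]
\end{theorem}

From~\cite{AKKP} we keep the plan of combining monotone hazard rates with a lower bound on one ratio of consecutive probabilities. Both branches of their tail estimate are replaced by a single expectation (Lemma~\ref{hazard_sum}), with no truncation and no optimization. A crude bound on the ratio then suffices, so the integrality argument and the case of small $\frac{(n-i)(n-k)}{n}$ also disappear. The proof consists of Sections~\ref{aux} and~\ref{main_proof}, and uses no result from the literature.

Lemma~\ref{hazard_sum} has a classical continuous model. A continuous lifetime with increasing hazard rate exceeds its mean with probability at least $1/e$ (see~\cite{BM,BP}). A standard way to see this is to apply Jensen's inequality to the cumulative hazard, whose value at the lifetime has mean one. We borrow this idea and apply it to the sum of the discrete hazard rates. Discrete versions of the $1/e$ bound, which concern the event $\{X>\Exp(X)-1\}$, appear in~\cite{Shah,AAMM}.

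The same lemma also shortens the proof of the following bound, which is a consequence of the results in~\cite{AKKP}.

\begin{theorem}\label{main2}
Let $i,k\in[n]$ satisfy $\frac{ik}{n}\ge 1$ and $\frac{(n-i)(n-k)}{n}>1$. If $H\sim\Hyp(n,i,k)$, then
\[
\Prb(H\ge\Exp(H))\,\ge\,\frac14\,.
\]
\end{theorem}

This contains the second theorem of~\cite{AP}, whose hypotheses include the two above and whose lower bound never exceeds $\frac{e^{-1/12}}{4\sqrt2}<\frac14$. It also gives the range suggested in~\cite{AP}.

\begin{corollary}\label{cor}
The conclusion of Theorem~\ref{main} holds whenever $n\ge 4k$ and $i\in[n]$.
\end{corollary}

None of these three statements is new; our contribution is the proof. Theorem~\ref{main2} and Corollary~\ref{cor} are proved in Section~\ref{main2_proof}, and play no part in the proof of Theorem~\ref{main}.

\section{Auxiliary results}\label{aux}

Let $X$ take values in $\{0,1,\ldots,N\}$, with $\Prb(X=N)>0$. We put $p_j=\Prb(X=j)$ and $S_j=\Prb(X\ge j)$. The \emph{hazard rates} of $X$ are
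\[
h_j=\frac{p_j}{S_j}=1-\frac{S_{j+1}}{S_j}\,,\quad\text{for }\ 0\le j\le N\,.
\]

\subsection{Sums of hazard rates}

\begin{lemma}\label{hazard_sum}
Suppose that $h_0\le h_1\le\cdots\le h_N$, and let $m$ be an integer with $0\le m\le\Exp(X)$. Then
\[
h_0+\cdots+h_m\le 1\,.
\]
Consequently, if $h_m\le\theta$ for some $\theta\in(0,1)$, then $\Prb(X>m)\ge(1-\theta)^{1/\theta}$.
\end{lemma}

\begin{proof}
Put $\Lambda(j)=h_0+\cdots+h_j$. The increments of $\Lambda$ are non-decreasing, so $\Lambda(X)\ge\Lambda(m)+(X-m)h_m$. Taking expectations gives
\[
\Lambda(m)\,\le\,\Exp(\Lambda(X))\,=\,\sum_{j=0}^N h_jS_j\,=\,\sum_{j=0}^N p_j\,=\,1\,.
\]
The convex function $(1-\theta)^{x/\theta}$ equals $1-x$ at $x=0$ and at $x=\theta$, so it is at most $1-x$ on $[0,\theta]$. If $h_m\le\theta$, then this interval contains $h_0,\ldots,h_m$, and therefore
\[
\Prb(X>m)\,=\,\prod_{j=0}^m(1-h_j)\,\ge\,(1-\theta)^{\Lambda(m)/\theta}\,\ge\,(1-\theta)^{1/\theta}\,.\qedhere
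\]
\end{proof}

\subsection{Hypergeometric distribution}

From now on $p_j$, $S_j$ and $h_j$ refer to $H\sim\Hyp(n,i,k)$, and $N=\min\{i,k\}$. For $j$ in the support of $H$ we have
\begin{equation}\label{ratio}
r_j:=\frac{p_{j+1}}{p_j}=\frac{(i-j)(k-j)}{(j+1)(n-i-k+j+1)}\,.
\end{equation}
The next fact is well known.

\begin{lemma}\label{monotone}
The hazard rates of $H$ are non-decreasing, and $h_j\le\frac{1}{1+r_j}$ whenever $p_j>0$.
\end{lemma}

\begin{proof}
Below the support, $h_j=0$. On the support, $r_j$ decreases by~\eqref{ratio} until it reaches $r_N=0$. Both claims now follow from the finite expansion
$1/h_j=1+r_j+r_jr_{j+1}+\cdots$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{main_proof}

Let $m$ be the largest integer strictly below $ik/n$. Then $0\le m<N$, and the event $\{H\ge\Exp(H)\}$ is the event $\{H>m\}$. If $m=0$, it occurs whenever one fixed black marble is drawn, which has probability $k/n$.

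Let $m\ge1$. We claim that $h_m\le 3/4$, and for this we may assume that $p_m>0$. From $i>mn/k$ and $1\le k-m$ we get
\[
i-m\,\ge\,\frac{m(n-k)}{k}
\qquad\text{and}\qquad
n-i-k+m+1\,\le\, n-i\,\le\,\frac{(k-m)n}{k}\,.
\]
Substituting in~\eqref{ratio} gives
\[
r_m\,\ge\,\frac{m}{m+1}\cdot\frac{n-k}{n}\,\ge\,\frac12\cdot\frac78\,>\,\frac13\,,
\]
and the claim follows from Lemma~\ref{monotone}. Lemma~\ref{hazard_sum}, with $\theta=3/4$, now yields
\[
\Prb(H>m)\,\ge\,4^{-4/3}\,>\,\frac18\,\ge\,\frac kn\,,
\]
which proves the theorem. \qed

\section{Proof of Theorem~\ref{main2}}\label{main2_proof}

Here we write $\mu=\frac{ik}{n}$ and $\lambda=\frac{(n-i)(n-k)}{n}=n-i-k+\mu$. The estimate~\eqref{half} below is taken from~\cite{AKKP}, and the last paragraph of the proof is a linear variant of the first branch of their argument. Lemma~\ref{hazard_sum} replaces their second branch.

\begin{proof}[Proof of Theorem~\ref{main2}]
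If $\mu=1$, then $\Prb(H=0)\le(1-i/n)^k\le 1/e$, and we are done. Let $\mu>1$, define $m$ as in Section~\ref{main_proof}, and put $d=n-i-k+m$. Then $m\ge1$ and $d\ge\lambda-1>0$, so $d\ge 1$ and $p_m>0$. Since $ik-mn$ is a positive integer and $(m-1)(d-1)\ge0$, we have
\begin{equation}\label{half}
r_m\,=\,\frac{md+(ik-mn)}{(m+1)(d+1)}\,\ge\,\frac{md+1}{(m+1)(d+1)}\,\ge\,\frac12\,.
\end{equation}
In terms of tails, this reads $S_m+2S_{m+2}\le 3S_{m+1}$.

If $h_m\le 1/2$, then Lemma~\ref{hazard_sum} gives $S_{m+1}\ge 1/4$. Otherwise Lemma~\ref{monotone} shows that $S_{j+1}\le S_j/2$ for every $j\ge m$. As $\Exp(H)\ge m$, it follows that
\[
1-S_m\,\le\,\Exp\big((m-H)_+\big)\,\le\,\Exp\big((H-m)_+\big)\,=\,\sum_{j>m}S_j\,\le\,S_{m+1}+2S_{m+2}\,.
\]
Hence $1\le S_m+S_{m+1}+2S_{m+2}\le 4S_{m+1}$. In both cases $\Prb(H\ge\mu)=S_{m+1}\ge1/4$.
\end{proof}

For the second theorem of~\cite{AP}, the last paragraph of this proof can be skipped. By~\eqref{half} we have $h_m\le2/3$, so Lemma~\ref{hazard_sum} directly gives $S_{m+1}\ge 3^{-3/2}>0.19>\frac{e^{-1/12}}{4\sqrt2}$.

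\begin{proof}[Proof of Corollary~\ref{cor}]
If $i=n$, then $H$ is constant and there is nothing to prove, so let $i<n$. If $\mu\le1$, then $H\ge\mu$ whenever one fixed black marble is drawn, which has probability $k/n$. The number of white marbles left in the urn is $n-i-k+H$, and it is at least $\lambda$ exactly when $H\ge\mu$. So if $\lambda\le1$, then $H\ge\mu$ whenever one fixed white marble is not drawn, which has probability $1-k/n\ge k/n$. In the remaining case Theorem~\ref{main2} gives $\Prb(H\ge\mu)\ge1/4\ge k/n$.
\end{proof}

\end{document}
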